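# Worst-Case Optimal Dwell-Times for Switched Nonlinear Systems using Isolated GPS Fixes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A fully actuated agent must stay within distance $r$ of a desired trajectory while consulting GPS as rarely as possible. Its drift is Lipschitz in the state and in $p$ unknown parameters from a known compact set, and has one-sided Lipschitz constant $L$. The disturbance is bounded by $\bar d$. The dwell-time theorem of Qureshi et al. requires a linear parameterization and an exciting regressor in every GPS-available interval. We remove both requirements and reduce each such interval to one exact measurement, taken at a time chosen by the agent. The error bound holds at all times. If the input is unconstrained, the GPS-denied dwell-times are asymptotically at least $\tau^\star=L^{-1}\ln(1+Lr/(2\bar d))$. No deterministic policy can guarantee more over this class, even with a persistently exciting regressor. For $p\ge2$ and drifts of Hölder smoothness $\beta\in[1,2]$, the worst-case number of measurements needed on $[0,T]$ is $T/\tau^\star+\Theta(T^{(p-1)/(p-1+\beta)})$.

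## I. Introduction

An underwater vehicle must surface to obtain a position fix, and a vehicle on a covert mission may expose itself by seeking one. Between fixes, such an agent navigates with a model, and its error grows with the disturbance and the model error. The design question is how long it can wait for the next fix without violating a prescribed error bound.

Chen, Bell, Deptula, and Dixon [2] treated the presence and absence of feedback as two modes of a switched system and derived minimum and maximum dwell-times. Their framework was used for field estimation in [3]. Qureshi et al. [1] added parameter estimation by memory regressor extension. In their main result [1, Theorem 2], the permitted GPS-denied time grows as a bound on the parameter error shrinks. That result needs linear parameters and uniform excitation in every GPS-available interval. Its limiting dwell-time depends on the excitation level, and it leaves open how much time any method could obtain.

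Learning is also used to bridge measurement gaps in target tracking [4] and to reduce communication [5]. Excitation assumptions are avoided in regulation-triggered adaptive control [6] and in consistent model chasing [7], where the state remains available to the controller.

In this paper, the agent learns only from its position at the end of each GPS-denied interval. We consider the fully actuated model of [1], with exact measurements on request and a known compact set of possible parameters. The contributions are as follows.

1. Theorem 2 maintains the error bound without excitation, linear parameterization, or a minimum GPS-available dwell-time. Given the same parameter information and a small enough control step, it permits a longer GPS-denied interval than the Lyapunov estimate of [1] does (Section X).
2. With unconstrained inputs, the dwell-times are asymptotically at least $\tau^\star$ (Corollary 1). This value is optimal in the worst case over all deterministic policies (Theorem 3(a)). The long-run cost of unknown parameters is therefore exactly a doubling of the disturbance bound.
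3. In the same setting, for $p\ge2$, we determine the worst-case order of the number of additional fixes spent on learning (Corollary 1 and Theorem 3(b)).

Several ingredients are borrowed. Consistent parameter sets and their centers come from set-membership estimation [8], and computing the next measurement time in advance is self-triggered control [9]. The rule of predicting while the surviving hypotheses agree, and asking for data otherwise, comes from "knows what it knows" learning [10]. Szita and Szepesvári [11] identified a factor of two in the agnostic version of that prediction problem, and ours arises in the same way. The proof of Theorem 1 adapts to nonconvex sets the device of displacing points along normals, which is familiar from convex approximation [12], [13].

## II. Problem Formulation

The agent obeys
$$\dot x=F(t,x,\theta)+u+d,\tag{1}$$
where $x,u,d\in\mathbb R^n$. The constant parameter $\theta$ is unknown and lies in a known compact set $K\subset\mathbb R^p$. After translating and scaling the parameter, we may assume that $K$ lies in the closed unit ball $\mathbb B$. The model in [1] is the case $F=f(t,x)+Y(t,x)\theta$. A prior bound on $\theta$ is also needed there to evaluate the observer gain and the dwell-times.

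**Assumption 1.** The function $F$ is piecewise continuous in $t$. On compact sets of $(x,\vartheta)$, it is bounded and Lipschitz in $(x,\vartheta)$, uniformly in $t$.

**Assumption 2.** The disturbance is a measurable signal with $\|d(t)\|\le\bar d$, where $\bar d>0$ is known. This includes a bounded residual $d(t,x)$ evaluated along a solution.

**Assumption 3.** The desired trajectory $x_d$ is bounded and continuously differentiable.

Every $F$ satisfying Assumption 1 is said to have smoothness $\beta=1$. It has smoothness $\beta\in(1,2]$ if, in addition, its Jacobian in $(x,\vartheta)$ exists and is Hölder continuous with exponent $\beta-1$ on compact sets, uniformly in $t$. Set
$$q:=1+\frac{p-1}{\beta}.$$
The controller does not use $\beta$.

Fix $r>0$ and call $\{(t,x):\|x-x_d(t)\|\le r\}$ the *tube*. For $(t,x)$ in the tube and $\vartheta\in\mathbb B$, let $M$ bound $\|F\|$, let $\bar Y$ be a Lipschitz constant of $F$ in $\vartheta$, and let $H$ be a Hölder constant of the Jacobian. Put $H=0$ if $\beta=1$. Finally, let $L\ge0$ satisfy
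$$(x-x')^\top\big(F(t,x,\vartheta)-F(t,x',\vartheta)\big)\le L\|x-x'\|^2\tag{2}$$
for all $(t,x),(t,x')$ in the tube and all $\vartheta\in K$. Any Lipschitz constant in $x$ will do. The objective is to keep the state in the tube.

## III. Overview

For a state estimate $\hat x$, the error bound in [1] is
$$V:=\tfrac12\|x-\hat x\|^2+\tfrac12\|\hat x-x_d\|^2\le V_u .$$
Let $r=\sqrt{2V_u}$ and $e:=x-x_d$. Our design takes $\hat x=x_d$, so this bound is equivalent to $\|e\|\le r$. The impossibility results allow any $\hat x$. The lower threshold $V_l$ in [1] determines when GPS may be released, and is not needed here.

For $\sigma=0,1,\dots$, GPS is available on $[t_\sigma^a,t_\sigma^u]$ and denied on $(t_\sigma^u,t_{\sigma+1}^a)$, with $t_0^a=0$. The lengths of these intervals are $\Delta t_\sigma^a$ and $\Delta t_\sigma^u$, and switching times do not accumulate. The case $\Delta t_\sigma^a=0$ is an *isolated fix*.

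For $a\ge0$ and $D>0$, define
$$\phi_a(s):=\int_0^s\exp(at)\,dt,\qquad \tau(a,D):=\frac1a\ln\Big(1+\frac{ar}{D}\Big),$$
with $\tau(0,D)=r/D$. Thus $\tau(a,D)$ solves $D\phi_a(\tau)=r$. The function $\phi_a$ is convex and satisfies $\phi_a'\ge1$. We write
$$\tau^\star:=\tau(L,2\bar d),\qquad \tau_0:=\tau(L,\bar d+\bar Y).$$

We repeatedly use the following form of Grönwall's inequality. If $y$ is absolutely continuous, $y(0)=0$, and $a,D\ge0$, then
$$y^\top\dot y\le a\|y\|^2+D\|y\|\ \text{ a.e.}\quad\Longrightarrow\quad\|y(s)\|\le D\phi_a(s).\tag{3}$$

The agent runs one predictor for each parameter value not yet excluded, and keeps the predictions centered on $x_d$. Before time $\tau^\star$ has elapsed, the disturbance accounts for less than $r/2$ of error. An earlier fix is therefore needed only if the predictions fit in no ball of radius $r/2$. In that case, whatever the fix shows, some parameter is excluded by a definite margin. It remains to count such exclusions.

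## IV. Parameter Set Update

At time $t_\sigma^u$, the agent holds a compact set $K_\sigma\subset K$, starting with $K_0=K$. Let $L_\sigma\in[0,L]$ be any constant for which (2) holds for all $\vartheta\in K_\sigma$. The choice $L_\sigma=L$ is always allowed. Put
$$b_\sigma(s):=\bar d\,\phi_{L_\sigma}(s).$$
For $\vartheta\in K_\sigma$, the predicted tracking error solves
$$\dot\xi_\vartheta=F(t,x_d+\xi_\vartheta,\vartheta)+u-\dot x_d,\qquad \xi_\vartheta(t_\sigma^u)=e(t_\sigma^u).\tag{4}$$
When GPS returns, the set is updated to
$$K_{\sigma+1}:=\big\{\vartheta\in K_\sigma:\ \|\xi_\vartheta(t_{\sigma+1}^a)-e(t_{\sigma+1}^a)\|\le b_\sigma(\Delta t_\sigma^u)\big\}.\tag{5}$$
While GPS is available, the agent may also intersect its current set with any closed set known to contain $\theta$, such as an error ball from the estimator in [1]. All results below allow this step, and none requires it.

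The sets $K_\sigma$ need not be convex, even when $F$ is linear in $\vartheta$. The next lemma gives the regularity that we use instead. Let
$$G_0:=\bar Y\phi_L(r/\bar d),\qquad G:=\max\big\{r,\ G_0,\ H(1+G_0)^2\phi_L(r/\bar d)\big\}.$$

**Lemma 1.** Let Assumptions 1–3 hold, let $F$ have smoothness $\beta$, and let $0\le s\le r/\bar d$. Suppose that $\|\xi_\vartheta\|<r$ on $[t_\sigma^u,t_\sigma^u+s]$ for all $\vartheta\in K_\sigma$, and put $\Xi(\vartheta):=\xi_\vartheta(t_\sigma^u+s)$. Then, for $\vartheta,\vartheta'\in K_\sigma$,
$$\|\Xi(\vartheta')-\Xi(\vartheta)\|\le\bar Y\phi_{L_\sigma}(s)\|\vartheta'-\vartheta\|.\tag{6}$$
Moreover, for each $\vartheta\in K_\sigma$ there is a matrix $S$ with $\|S\|\le G$ such that
$$\|\Xi(\vartheta')-\Xi(\vartheta)-S(\vartheta'-\vartheta)\|\le G\|\vartheta'-\vartheta\|^\beta\qquad\forall\vartheta'\in K_\sigma.\tag{7}$$

*Proof.* The input cancels in $\xi_{\vartheta'}-\xi_\vartheta$. Applying (3) with $a=L_\sigma$ and $D=\bar Y\|\vartheta'-\vartheta\|$ gives (6), at time $s$ and at all earlier times. For $\beta=1$, (7) follows with $S=0$.

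For $\beta>1$, let $A(t)$ and $B(t)$ be the Jacobians of $F$ in $x$ and $\vartheta$ at $(t,x_d+\xi_\vartheta,\vartheta)$. They are bounded and measurable, and $\|B\|\le\bar Y$. Since $\|\xi_\vartheta\|<r$, (2) gives $v^\top Av\le L\|v\|^2$ for all $v$. Let $\dot S=AS+B$ with $S(t_\sigma^u)=0$. Applying (3) to $Sv$ for unit vectors $v$ gives $\|S\|\le G_0$.

Set $\omega:=\xi_{\vartheta'}-\xi_\vartheta-S(\vartheta'-\vartheta)$. Both $\mathbb B$ and the cross-sections of the tube are convex, so Taylor's formula and (6) give
$$\|\dot\omega-A\omega\|\le H(1+G_0)^\beta\|\vartheta'-\vartheta\|^\beta .$$
Applying (3) to $\omega$ proves (7). ∎

## V. Analysis of the Set Update

The following theorem limits the number of parameters that can be excluded successively with a given margin.

**Theorem 1.** Let $\beta\in[1,2]$ and $\delta\in(0,1]$. Suppose that $\vartheta_1,\dots,\vartheta_N,a_1,\dots,a_N\in\mathbb B$ satisfy
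$$a_i^\top(\vartheta_i-\vartheta_j)+\|\vartheta_i-\vartheta_j\|^\beta\ge2\delta\qquad\text{whenever } i<j.\tag{8}$$
Then $N\le30\cdot6^p\,\delta^{-q}$.

*Proof.* Put $\rho:=\delta^{1/\beta}$ and $\lambda:=\rho^{2-\beta}$. Then $\rho\le\lambda\le1$ and $\lambda\delta=\rho^2$. Considering $s\le\rho$ and $s>\rho$ separately shows that $s^\beta\le\delta+s^2/\lambda$ for all $s\ge0$. With $v_i:=\lambda a_i$, (8) therefore implies
$$v_i^\top(\vartheta_i-\vartheta_j)+\|\vartheta_i-\vartheta_j\|^2\ge\rho^2\qquad(i<j).\tag{9}$$

Consider the truncated distance functions
$$P_i(z):=\min\Big\{\lambda,\ \min_{j\ge i}\|z-\vartheta_j\|\Big\},\qquad P_{N+1}:=\lambda .$$
They satisfy $0\le P_1\le\dots\le P_{N+1}$. We bound $P_{i+1}-P_i$ from below on
$$Z_i:=\big\{\vartheta_i+sv_i+w:\ \tfrac18\le s\le\tfrac14,\ \|w\|\le\rho/4\big\}.$$
Let $z=\vartheta_i+sv_i+w\in Z_i$, let $j>i$, and write $\Delta=\vartheta_i-\vartheta_j$. By (9),
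$$\begin{aligned}\|z-\vartheta_j\|^2-\|z-\vartheta_i\|^2&=\|\Delta\|^2+2s\,v_i^\top\Delta+2w^\top\Delta\\&\ge(1-2s)\|\Delta\|^2+2s\rho^2-2\|w\|\|\Delta\|\\&\ge\tfrac14\rho^2-2\|w\|^2\ \ge\ \tfrac18\rho^2 .\end{aligned}$$

Set $l_i:=\|v_i\|+\rho\le2\lambda$, $y:=\|z-\vartheta_i\|$, and $y':=(y^2+\rho^2/8)^{1/2}$. Then $y\le l_i/4$ and $y'\le l_i/2\le\lambda$. Hence $P_i(z)\le y$ and $P_{i+1}(z)\ge y'$, which gives
$$P_{i+1}(z)-P_i(z)\ge\frac{\rho^2/8}{y+y'}\ge\frac{\rho^2}{6l_i}\qquad(z\in Z_i).$$

The axis of $Z_i$ has length $\|v_i\|/8$. Thus $Z_i$ contains $1+\lfloor\|v_i\|/(4\rho)\rfloor\ge l_i/(5\rho)$ balls of radius $\rho/4$ with disjoint interiors. Also, $Z_i\subset\frac32\mathbb B$. Consequently,
$$\int_{\frac32\mathbb B}(P_{i+1}-P_i)\,dz\ge\frac{\rho^{p+1}}{30\cdot4^p}\operatorname{vol}(\mathbb B).$$
The sum of these integrals over $i$ is at most $\lambda(3/2)^p\operatorname{vol}(\mathbb B)$. Therefore $N\le30\cdot6^p\lambda\rho^{-p-1}=30\cdot6^p\delta^{-q}$. ∎

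## VI. Controller Design and Dwell-Time Computation

If a GPS-available interval has positive length, the agent applies
$$u=\dot x_d-ke,\qquad k>(M+\bar d)/r.\tag{10}$$

For the GPS-denied interval, put $\kappa:=1+M/\bar d$ and choose a step $h_\sigma>0$ with $\kappa h_\sigma\le\tau_0/2$. Let $s_j:=t_\sigma^u+jh_\sigma$. For $j=0,1,\dots$, let $c_j$ and $R_j$ be the center and radius of the smallest closed ball containing $\{\xi_\vartheta(s_j):\vartheta\in K_\sigma\}$. If
$$R_j+Mh_\sigma+b_\sigma\big((j+1)h_\sigma\big)<r,\tag{11}$$
then the input for the next step is
$$u(t)=\dot x_d(t)-c_j/h_\sigma,\qquad t\in[s_j,s_{j+1}).\tag{12}$$
Let $j^*$ be the first index at which (11) fails, and define the maximum dwell-time
$$T_\sigma:=j^*h_\sigma .$$
Since $b_\sigma(s)\ge\bar ds$, we have $T_\sigma<r/\bar d$. Both $T_\sigma$ and the input can be computed at time $t_\sigma^u$ without further measurements.

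## VII. Stability Analysis for the Switched System

The next theorem is the main result.

**Theorem 2.** Let Assumptions 1–3 hold, let $F$ have smoothness $\beta\in[1,2]$, and let $\|e(0)\|<r$. Apply (4), (5), and (10)–(12) with any switching signal satisfying
$$\Delta t_\sigma^a\ge0,\qquad\Delta t_\sigma^u\le T_\sigma .$$
Then the following statements hold.

(i) $\|e(t)\|<r$, and hence $V<V_u$, for all $t$. Moreover, $\theta\in K_\sigma$ for all $\sigma$.

(ii) If $K_\sigma$ lies in a ball of radius $\tilde\theta_\sigma$, then
$$T_\sigma\ge\tau\big(L_\sigma,\ \bar d+\bar Y\tilde\theta_\sigma\big)-\kappa h_\sigma .\tag{13}$$
In particular, $T_\sigma\ge\tau_0/2$ for every $\sigma$.

(iii) For every $\epsilon>0$, the number of indices $\sigma$ with
$$\Delta t_\sigma^u=T_\sigma\le\tau^\star-\kappa h_\sigma-\epsilon\tag{14}$$
is at most $30\cdot6^p\big(G/(\bar d\epsilon)\big)^q$.

*Proof.* We prove (i) by induction on $\sigma$. Suppose that $\|e(t_\sigma^a)\|<r$ and $\theta\in K_\sigma$.

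*1) The GPS-available interval.* While the state is in the tube, (10) gives $\frac{d}{dt}\|e\|\le-k\|e\|+M+\bar d$ almost everywhere. Hence
$$\|e\|\le\max\{\|e(t_\sigma^a)\|,(M+\bar d)/k\}<r$$
throughout the interval.

*2) The GPS-denied interval.* We claim that, for all $\vartheta\in K_\sigma$,
$$\|\xi_\vartheta(t)\|+b_\sigma(t-t_\sigma^u)<r,\qquad t\in[t_\sigma^u,t_\sigma^u+T_\sigma].\tag{15}$$
This holds at $s_0$. Suppose it holds at $s_j$ with $j<j^*$, and let $t=s_j+\lambda h_\sigma$ with $\lambda\in[0,1]$. As long as $\|\xi_\vartheta\|\le r$, (4) and (12) give
$$\|\xi_\vartheta(t)\|\le\|\xi_\vartheta(s_j)-\lambda c_j\|+\lambda Mh_\sigma\le(1-\lambda)\|\xi_\vartheta(s_j)\|+\lambda(R_j+Mh_\sigma).$$
Since $b_\sigma$ is convex, the left side of (15) is at most a convex combination of its value at $s_j$ and the left side of (11). Both are less than $r$. Thus $\|\xi_\vartheta\|$ cannot reach $r$ during the step, and (15) follows by induction on $j$.

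As long as $\|e\|\le r$, applying (3) to $e-\xi_\theta$ gives
$$\|e(t)-\xi_\theta(t)\|\le b_\sigma(t-t_\sigma^u).\tag{16}$$
By (15) and (16), $\|e\|$ cannot reach $r$ on $[t_\sigma^u,t_{\sigma+1}^a]$. By (16), $\theta$ survives the update (5), and by (6) the updated set is compact. This proves (i).

*3) A bound for every interval.* Let $\Xi(\vartheta):=\xi_\vartheta(t_\sigma^u+T_\sigma)$ and $R:=R_{j^*}$. Lemma 1 applies because of (15). Since (11) fails at $j^*$ and $b_\sigma'\ge\bar d$,
$$r\le R+Mh_\sigma+b_\sigma(T_\sigma+h_\sigma)\le R+b_\sigma(T_\sigma+\kappa h_\sigma).\tag{17}$$

Kirszbraun's theorem [14] states that a Lipschitz map from a subset of $\mathbb R^p$ into $\mathbb R^n$ extends to $\mathbb R^p$ with the same Euclidean Lipschitz constant. Extend $\Xi$ in this way, and evaluate it at the center of the ball containing $K_\sigma$. By (6), all of $\Xi(K_\sigma)$ lies within $\bar Y\tilde\theta_\sigma\phi_{L_\sigma}(T_\sigma)$ of that value. This bounds $R$, so (17) gives
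$$r\le(\bar d+\bar Y\tilde\theta_\sigma)\,\phi_{L_\sigma}(T_\sigma+\kappa h_\sigma),$$
which is (13). Taking $\tilde\theta_\sigma=1$ and using $L_\sigma\le L$ gives $T_\sigma\ge\tau_0-\kappa h_\sigma\ge\tau_0/2$.

*4) The number of short intervals.* We may assume $\epsilon<\tau^\star$, since otherwise no index satisfies (14). Let $\sigma$ satisfy (14). Because $\bar d\phi_L(\tau^\star)=r/2$,
$$b_\sigma(T_\sigma)\le b_\sigma(T_\sigma+\kappa h_\sigma)\le\bar d\phi_L(\tau^\star-\epsilon)\le r/2-\bar d\epsilon .$$
Hence (17) gives $R\ge r/2+\bar d\epsilon$.

Let $z:=e(t_{\sigma+1}^a)$ be the measured error. No ball of radius less than $R$ contains the compact set $\Xi(K_\sigma)$. Some $\vartheta_\sigma\in K_\sigma$ therefore satisfies $\|\Xi(\vartheta_\sigma)-z\|\ge r/2+\bar d\epsilon$. On the other hand, (5) gives $\|\Xi(\vartheta)-z\|\le r/2-\bar d\epsilon$ for all $\vartheta\in K_{\sigma+1}$. If $\nu$ is the unit vector in the direction of $\Xi(\vartheta_\sigma)-z$, then
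$$\nu^\top\big(\Xi(\vartheta_\sigma)-\Xi(\vartheta)\big)\ge2\bar d\epsilon\qquad\forall\vartheta\in K_{\sigma+1}.$$

Let $S$ be the matrix from Lemma 1 at $\vartheta_\sigma$, and put $a_\sigma:=S^\top\nu/G\in\mathbb B$. By (7),
$$a_\sigma^\top(\vartheta_\sigma-\vartheta)+\|\vartheta_\sigma-\vartheta\|^\beta\ge2\bar d\epsilon/G\qquad\forall\vartheta\in K_{\sigma+1}.$$
The sets are nested, so every later point $\vartheta_{\sigma'}$ belongs to $K_{\sigma+1}$. Any finite collection of indices satisfying (14) thus satisfies (8) with $\delta=\bar d\epsilon/G$. Here $\delta\le1$, because $\bar d\tau^\star\le r/2$ and $G\ge r$. Theorem 1 now proves (iii). ∎

If the agent waits as long as it is permitted to, part (iii) bounds its total use of GPS.

**Corollary 1.** In Theorem 2, use isolated fixes and take $\Delta t_\sigma^u=T_\sigma$.

(a) If $h_\sigma=h$ is constant, then $\|u-\dot x_d\|\le r/h$ and $\liminf_\sigma\Delta t_\sigma^u\ge\tau^\star-\kappa h$.

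(b) If $\kappa h_\sigma=\tau_0/(2\sigma+2)$, then $\liminf_\sigma\Delta t_\sigma^u\ge\tau^\star$. As $T\to\infty$, the number $m(T)$ of fixes in $(0,T]$ satisfies
$$m(T)\le\frac{T}{\tau^\star}+\begin{cases}O\big(T^{(p-1)/(p-1+\beta)}\big),&p\ge2,\\ O(\ln T),&p=1.\end{cases}$$
The implied constants depend only on $p,\beta,r,\bar d,L,\bar Y$, and $H$.

*Proof.* The center $c_j$ lies in the convex hull of the predictions, so $\|c_j\|\le r$ by (15). This gives the input bound. Both lower limits follow from Theorem 2(iii).

Put $\epsilon_\sigma:=\max\{0,\tau^\star-\kappa h_\sigma-T_\sigma\}$ and $C_0:=(30\cdot6^p)^{1/q}G/\bar d$. By Theorem 2(iii), the $i$th largest of $\epsilon_0,\dots,\epsilon_{m-1}$ is at most $C_0i^{-1/q}$. For $m=m(T)$ we have $\sum_{\sigma<m}T_\sigma\le T$. Hence, in case (b),
$$m\tau^\star\le T+\sum_{\sigma<m}(\epsilon_\sigma+\kappa h_\sigma)\le T+\Big(C_0+\frac{\tau_0}{2}\Big)\sum_{i=1}^m i^{-1/q}.$$
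Finally, $m\le2T/\tau_0$ by Theorem 2(ii), and $1-1/q=(p-1)/(p-1+\beta)$. ∎

## VIII. Optimality of the Dwell-Times

A *policy* is a deterministic causal rule that selects $u$, $\hat x$, and the switching times from the model and past GPS data, and produces a unique closed-loop solution for each $(\theta,d)$. It may keep GPS on for any length of time and may deliberately excite the system. It is *safe* if $V\le V_u$ at all times, for every $\theta\in K$ and every disturbance satisfying Assumption 2.

**Theorem 3.** Fix $L\ge0$ and $r,\bar d>0$. The plants below are scalar, satisfy Assumptions 1–3 and (2), and have $K=\mathbb B$ and $e(0)=0$. The conclusions hold for every safe policy, in the run with $\theta=0$ and $d=0$.

(a) There is a plant $F=f+Y\theta$ with $p=1$, whose regressor is a nonzero constant along every safe trajectory, for which $\Delta t_\sigma^u\le\tau^\star$ for all $\sigma$.

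(b) Let $p\ge1$, $\beta\in[1,2]$, and $T\ge\tau^\star$. There is a plant of smoothness $\beta$, with $M,\bar Y,H$ bounded independently of $T$, for which
$$\Delta t_\sigma^u\le\tau^\star\Big(1-c\,(\tau^\star/T)^{1/q}\Big)\quad\text{whenever }t_\sigma^u\le T,\qquad c:=\frac{\exp(-L\tau^\star)}{20000\,p}.\tag{18}$$
In particular, a policy using isolated fixes has
$$m(T)\ge T/\tau^\star+c\,(T/\tau^\star)^{(p-1)/(p-1+\beta)}-1.$$
For $\beta=2$, the plant has the form $F=f+Y\theta$.

*Proof.* Take $x_d\equiv3r$ and
$$F(t,x,\vartheta)=Lx+\bar d\,\chi(x)\,g(t,\vartheta),$$
where $g(t,0)=0$, and $\chi$ is smooth with $\chi(0)=0$ and $\chi=1$ on $[r,5r]$. The factor $\chi$ only serves to meet the condition $Y(t,0)=0$ in [1]. Safety implies $|x-\hat x|\le r$ and $|x-x_d|\le\sqrt2\,r$, so $\chi=1$ in every run.

*1) Indistinguishable runs.* Let $(t_0,t_0+\Delta)$ be a GPS-denied interval of the run with $\theta=0$ and $d=0$. Suppose that $\vartheta^\pm\in\mathbb B$ satisfy $g(t,\vartheta^\pm)=\pm\gamma(t)$, where $|\gamma|\le1$ on $[0,t_0]$. Consider the two runs $x^\pm$ with parameters $\vartheta^\pm$ and disturbances
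$$d^\pm(t)=\mp\bar d\gamma(t)\quad(t\le t_0),\qquad d^\pm(t)=\pm\bar d\quad(t>t_0).$$
Both coincide with the original run up to $t_0$. The policy therefore leaves GPS off on $(t_0,t_0+\Delta)$ in both, and uses the same $u$ and $\hat x$. On that interval, $y:=(x^+-x^-)/2$ satisfies
$$\dot y=Ly+\bar d(1+\gamma),\qquad y(t_0)=0,\qquad y\le r.\tag{19}$$
For (a), take $g=\vartheta$ and $\vartheta^\pm=\pm1$. Then (19) gives $2\bar d\phi_L(\Delta)\le r$, that is, $\Delta\le\tau^\star$.

*2) A signal that keeps exceeding its past values.* For (b), set
$$Q:=\big\lceil(T/\tau^\star+2)^{1/(\beta q)}\big\rceil,\qquad J:=\lceil Q^\beta\rceil .$$
Then $2\le J\le24(T/\tau^\star)^{1/q}$.

Order the grid $\{0,\dots,Q-1\}^{p-1}$ along a snake path, so that consecutive points are at distance one. For $p=1$, the grid is a single point. Traverse the path in sweeps $i=0,\dots,J-1$, reversing direction after each sweep. Thus each sweep begins at the point where the previous one ended.

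Starting at time zero, assign to the visits consecutive blocks $[j\tau^\star,(j+1)\tau^\star)$. During a block of sweep $i$, let $v(t)$ be the point visited, and let $\eta(t)$ increase linearly from $i$ to $i+\frac12$. Freeze both signals after the last block. There are $JQ^{p-1}\ge Q^{\beta q}\ge T/\tau^\star+2$ blocks, so no $t_0\le T$ lies in the last one.

Let $\zeta:[0,\infty)\to[0,\infty)$ be nondecreasing, with $\zeta(s)=s$ on $[0,17/16]$. We claim that for each $t_0\le T$ there is $w\in[0,Q-1]^{p-1}$ such that
$$\psi(t):=\eta(t)-\zeta(\|v(t)-w\|^2)$$
satisfies
$$\begin{aligned}\psi(t)&\le\psi(t_0)&&(t\le t_0),\\ \psi(t)&\ge\psi(t_0)+\frac{t-t_0}{2\tau^\star}&&(t_0\le t\le t_0+\tau^\star).\end{aligned}\tag{20}$$
Let $t_0$ lie in a block of sweep $i$ at the point $v_0$. There are two cases.

- Suppose the next block belongs to the same sweep and visits $v_1$. Take $w=(v_0+3v_1)/4$. Its squared distance is $9/16$ from $v_0$, $1/16$ from $v_1$, and at least $17/16$ from every other grid point. Across the two blocks, $\psi$ is continuous and linear, starts at $i-9/16$, and has slope $1/(2\tau^\star)$. Earlier in the sweep, $\psi\le i+\frac12-\frac{17}{16}=i-\frac9{16}$. In earlier sweeps, $\psi\le i-\frac12-\frac1{16}=i-\frac9{16}$.
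- Suppose the next block starts a new sweep. Take $w=v_0$. Across the two blocks, $\psi=\eta$ starts at $i$, has slope $1/(2\tau^\star)$, and jumps upward once. On all earlier blocks, $\psi\le i-\frac12$.

This proves (20).

*3) The plants.* Write $\vartheta=(\vartheta',\vartheta_p)\in\mathbb R^{p-1}\times\mathbb R$, and put $\alpha:=1/(16pJ)$.

For $\beta<2$, fix a smooth $\zeta$ as above that is bounded by $2$ and constant on $[3,\infty)$. Define
$$g(t,\vartheta):=2\vartheta_p\Big[1+\alpha\eta(t)-\alpha\zeta\big(\|v(t)-2\sqrt p\,Q\vartheta'\|^2\big)\Big],$$
$$\vartheta^\pm:=\Big(\frac{w}{2\sqrt p\,Q},\ \frac{\pm1}{2(1+\alpha\psi(t_0))}\Big).$$
The bracket lies in $[15/16,17/16]$. Its gradient in $\vartheta'$ is $O(Q^{1-\beta})$ and its Hessian is $O(Q^{2-\beta})$. Over a distance $s$, the gradient therefore changes by $O(\min\{Q^{1-\beta},Q^{2-\beta}s\})=O(s^{\beta-1})$. Thus $M,\bar Y,H$ are bounded independently of $T$. Also, $\|\vartheta^\pm\|^2\le\frac14+(\frac8{15})^2<1$.

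For $\beta=2$, take $\zeta(s)=s$ and
$$g(t,\vartheta):=\frac{2\big(\sqrt\alpha\,v(t)^\top\vartheta'+\vartheta_p\big)}{1+\alpha\big(\|v(t)\|^2-\eta(t)\big)},\qquad \vartheta^\pm:=\pm\Big(\sqrt\alpha\,w,\ \frac{1-\alpha\|w\|^2-\alpha\psi(t_0)}{2}\Big).$$
Each of $\alpha\|v\|^2$, $\alpha\|w\|^2$, $\alpha\eta$, and $\alpha|\psi|$ is at most $1/16$. Hence $g$ is linear in $\vartheta$ with a coefficient vector of norm less than $3$, and $\|\vartheta^\pm\|^2\le\frac1{16}+(\frac9{16})^2<1$.

In both cases, $g$ does not depend on $t_0$, we have $\alpha|\psi|\le1/16$, and substitution gives
$$g(t,\vartheta^\pm)=\pm\gamma(t),\qquad\gamma(t)=1+\frac{\alpha(\psi(t)-\psi(t_0))}{\Lambda(t)}.$$
Here $\Lambda=1+\alpha\psi(t_0)$ in the first case and $\Lambda=1+\alpha(\|v\|^2-\eta)$ in the second, so $\Lambda\in[15/16,17/16]$. By (20), $0<\gamma\le1$ on $[0,t_0]$, and
$$\gamma(t)\ge1+\mu(t-t_0)\quad\text{on }[t_0,t_0+\tau^\star],\qquad\mu:=\frac{\alpha}{3\tau^\star}.$$

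*4) The dwell-time bound.* By (19),
$$2\bar d\phi_L(s)+\tfrac12\bar d\mu s^2\le r=2\bar d\phi_L(\tau^\star),\qquad0\le s\le\min\{\Delta,\tau^\star\}.$$
This forces $\Delta<\tau^\star$. Taking $s=\Delta$ then gives $\mu\Delta^2\le4\exp(L\tau^\star)(\tau^\star-\Delta)$. If $\Delta\le\tau^\star/2$, then (18) is immediate. Otherwise,
$$\tau^\star-\Delta\ge\frac{\mu(\tau^\star)^2}{16\exp(L\tau^\star)}=\frac{\tau^\star\exp(-L\tau^\star)}{768\,pJ},$$
and the bound on $J$ gives (18).

With isolated fixes, the $m(T)+1$ GPS-denied intervals that start in $[0,T]$ have total length at least $T$. Combining this with (18) and $(1-s)^{-1}\ge1+s$ for $0\le s<1$ gives the bound on $m(T)$. ∎

For $p\ge2$, Corollary 1(b) and Theorem 3(b) agree in the leading constant and in the order of the second term. The worst case here is taken over plants with given $p,\beta,L,r,\bar d$ and fixed, sufficiently large bounds $M,\bar Y,H$.

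## IX. Example

We evaluate the bounds for the plant simulated in [1]:
$$F=\begin{bmatrix}x_2\\x_1-\theta_1x_1-\theta_2x_1^3\end{bmatrix},\qquad x_d=\begin{bmatrix}\sin2t\\2\cos2t\end{bmatrix},\qquad\bar d=1.5 .$$
Choose $r=0.5$ and the prior set $[0,2]\times[0,1]$. The largest eigenvalue of the symmetric part of $\partial F/\partial x$ is $\frac12|2-\theta_1-3\theta_2x_1^2|$. Since $|x_1|\le1.5$ in the tube, we may take $L=3.375$. Scaling the prior set into $\mathbb B$ gives $\bar Y\approx4.13$.

Up to the term $\kappa h_\sigma$, every maximum dwell-time is at least $\tau_0\approx0.078$ s. Under Corollary 1(b), the lower limit is at least $\tau^\star\approx0.132$ s, whether or not the parameters are identified. Since $p=\beta=2$, at most $T/\tau^\star+O(T^{1/3})$ fixes are used. These values come from the formulas, not from a simulation.

## X. Discussion

The maximum dwell-time in [1] is derived from $\dot V\le L_1\|e_1\|^2+D\|e_1\|$. Here $e_1=x-\hat x$, $D=\bar d+\bar Y\tilde\theta_\sigma$, and $\tilde\theta_\sigma$ bounds the error of an estimate $\hat\theta$. For the comparison, we take $L_1>0$ to be a Lipschitz constant of the drift for every parameter in that error ball. Completing the square gives $\dot V\le3L_1V+D^2/(2L_1)$.

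The rate printed in [1] is at most $3L_1/2$, which cannot be used. It would permit a dwell-time of at least $\frac4{3L_1}\ln r-O(1)$ for large $r$, whereas $\dot x=L_1x+u+d$ allows only $\frac1{L_1}\ln r+O(1)$.

With the rate $3L_1$, and even starting from $V=0$, the dwell-time of [1] is
$$\frac1{3L_1}\ln\Big(1+\frac{3L_1^2r^2}{D^2}\Big)=\int_0^r\frac{s\,ds}{\frac32L_1s^2+\frac{D^2}{2L_1}}<\int_0^r\frac{ds}{L_1s+D}=\tau(L_1,D).$$
If $K_\sigma$ is intersected with the same error ball, we may take $L_\sigma\le L_1$. Then (13) is strictly larger than the left side for small $h_\sigma$. For tight tolerances, the left side is of order $r^2$ and the right side is of order $r$.

Theorem 2(iii) needs no error ball and no convergence of the parameters. With a known parameter, (13) gives $\tau(L,\bar d)$ in the limit of small steps. Theorem 3(a) shows that excitation cannot recover this value in general, because a disturbance can conceal a parameter error while GPS is on and reinforce it afterwards.

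The results have three limitations.

- Optimality is a worst-case statement, and a particular plant may admit longer intervals. For $\beta<2$, the matching examples are nonlinear in the parameter. We do not determine the second-order term for linearly parameterized plants of that smoothness, or whether the logarithm is needed when $p=1$.
- Reaching $\tau^\star$ exactly uses steps $h_\sigma\to0$, so the input bound $r/h_\sigma$ grows. Corollary 1(a) gives the guarantee for a fixed bound on $u-\dot x_d$.
- The family (4) is generally infinite. One may replace $K$ by a finite subset that comes within $\delta$ of each of its points, and $\bar d$ by $\bar d+\bar Y\delta$. Theorem 2 still applies, since its proof uses the disturbance bound only inside the tube. This implementation uses $O(\delta^{-p})$ predictors and is practical only for small $p$.

## XI. Conclusion

For a fully actuated agent with Lipschitz drift, a bounded disturbance, and parameters in a known compact set, isolated exact fixes suffice to maintain a tracking bound and to learn, without any excitation. With unconstrained inputs, the best worst-case long-run dwell-time is that of a known plant subject to twice the disturbance. For $p\ge2$, the number of additional fixes is also of optimal worst-case order. Sharp results for noisy fixes, underactuated agents, and GPS confined to given regions remain to be found.
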